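# The Effective Number of Branches: Sharp Regret for Branching and Nested Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning problems often contain nested parameters, which are active only at one level of a branching parameter. Zhang et al. (2024) proposed a Gaussian process for such problems. For $\epsilon$-greedy expected improvement (EI) they bounded the simple regret after $n$ evaluations by $(L/n)^{\nu/d}$ times logarithmic factors. Here $L$ counts the branching and nested combinations, and $\nu$ is the Matérn smoothness in the $d$ shared variables.

We show that the right rate is $(L_{\rm eff}/n)^{\nu/d}$. The effective number $L_{\rm eff}$ is the exponential of a maximal Rényi entropy of the correlation matrix of the combinations, and it can be an arbitrarily small power of $L$. The $\epsilon$-greedy procedure attains this rate with suitable exploration probabilities, which are uniform in balanced problems. EI without exploration is minimax among deterministic strategies at every budget, up to a constant that does not depend on the branching structure. For a fixed number of variables we give $L_{\rm eff}$ in closed form, up to constants, and a matching lower bound for randomized strategies. We also find the exact deterministic rates for quantitative nested variables, where $L=\infty$, and a necessary and sufficient condition for the kernel to be valid.

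## 1 INTRODUCTION

Training a neural network is expensive, so the main cost of a tuning method is the number of trials it needs. Bayesian optimization reduces this number by fitting a Gaussian process (GP) to past trials and choosing the next one by a criterion such as EI. Many search spaces are conditional. For example, the network type is a branching parameter, and a depth or a width multiplier is nested within one type.

Zhang et al. (2024) introduced a product kernel for such spaces, together with a procedure called B&N. Their main convergence theorem bounds the expected simple regret, uniformly over a ball of the reproducing-kernel Hilbert space (RKHS), by

$$
O\big(L^{\nu/d}(n/\log n)^{-\nu/d}(\log n)^{\alpha}\big),\qquad \alpha\ge0. \tag{1}
$$

The factor $L$ comes from treating each combination as a separate problem. It grows exponentially with the number of branching variables, and it is infinite if a nested variable is quantitative. It also ignores the correlation between combinations, which is the reason for using a joint model.

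This paper determines how much that correlation helps. It has four contributions.

1. We remove the logarithms from (1) and replace $L$ by a quantity $L(\pi)$ that depends on the exploration distribution $\pi$. For uniform exploration $L(\pi)\le L$, and the minimum over $\pi$ is $L_{\rm eff}$ (Theorem 2(a)).
2. We determine the deterministic minimax regret at every budget, including $n<L$, and show that EI attains it. The constants do not depend on the number of variables, the numbers of levels or the correlations (Theorem 2(b)–(d)).
3. We evaluate the rate for the B&N kernel, with qualitative or quantitative nested variables, and prove lower bounds for randomized strategies (Theorem 3).
4. We characterize the parameters for which the kernel is valid (Theorem 1). This corrects the earlier sufficient condition when a branch has several nested variables.

## 2 SHARP RATES FOR BRANCHING AND NESTED TUNING PARAMETERS

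### 2.1 Previous Work on Convergence Rates

We observe $y_i=f(x_i)$ without noise. The objective lies in the RKHS $\mathcal H$ of a correlation function $K$, with $\|f\|\le S$. The simple regret is

$$r_n=\max f-y_n^*,\qquad y_n^*=\max_{i\le n}y_i .$$

Given a predictive mean $\hat f_t$ and standard deviation $\hat s_t$, an *EI step* chooses $x_{t+1}$ to maximize

$$
\mathrm{EI}_t(x)=\mathbb E\big(\hat f_t(x)+\hat s_t(x)G-y_t^*\big)_+,\qquad G\sim N(0,1).
$$

For Matérn kernels, Bull (2011) proved that the minimax rate is $n^{-\nu/d}$. He also showed that $\epsilon$-greedy EI with estimated parameters attains it up to logarithms, and (1) adapts that argument. Iwazaki (2025) obtained a near-optimal rate for GP-UCB. Vazquez and Petit (2026) proved the exact rate for EI with a fixed prior, and Wang et al. (2026) did so for a capped form of Thompson sampling.

The argument of Vazquez and Petit applies to general kernels through their Kolmogorov widths. With one grid per combination it gives $O((L/n)^{\nu/d})$ for a fixed B&N prior, and we regard this as the bound to beat. The information-gain bound of Wan et al. (2021) for mixed spaces likewise grows with the number of combinations.

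We use the one-step EI inequalities of Bull, and the Gram-determinant strategy of Vazquez and Petit. The new ingredients are a determinant bound that is sharp uniformly over the categorical kernel, and a matching pointwise bound for random designs.

### 2.2 The Kernel and Its Validity

The shared variables $w$ range over $\mathcal W\subset\mathbb R^d$, $d\ge1$, the closure of a bounded Lipschitz domain such as a box. Their correlation $R$ is Matérn with smoothness $\nu>0$ and length scales $\theta$.

Branching variable $k\in\{1,\dots,q\}$ has $l_k\ge2$ levels. Level $b$ has at most $m_k$ nested variables. Each is either qualitative, with $g_{kbj}\ge2$ levels and distance $d_j(v,v')=\mathbf 1\{v_j\ne v_j'\}$, or quantitative, with range $[0,1]$ and $d_j(v,v')=|v_j-v_j'|$. Let $\mathcal U_k$ be the set of pairs $(b,v)$, let $\mathcal U=\prod_k\mathcal U_k$, and put $L=|\mathcal U|$.

For $\gamma_k,\phi_{kbj}>0$ write $\rho_k=e^{-\gamma_k}$ and $\beta_{kbj}=e^{-\phi_{kbj}}$. The B&N kernel is $K=R\otimes T$, where $T=T_1\otimes\dots\otimes T_q$ and

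$$
T_k\big((b,v),(b',v')\big)=
\begin{cases}
W_{kb}(v,v'):=\prod_j\beta_{kbj}^{\,d_j(v,v')},& b=b',\\
\rho_k,& b\ne b'.
\end{cases}
$$

Define

$$
a_{kbj}=\begin{cases}\beta_{kbj}+(1-\beta_{kbj})/g_{kbj}&\text{(qualitative)},\\ 2/(2+\phi_{kbj})&\text{(quantitative)},\end{cases}
\qquad \delta_{kb}=\prod_j a_{kbj}-\rho_k .
$$

**Theorem 1.** *The kernel $K$ is positive semidefinite if and only if, for every $k$, one of the following holds:*

*(i) $\delta_{kb}\ge0$ for all $b$;*

*(ii) exactly one $\delta_{kb}$ is negative, the others are positive, and $1+\rho_k\sum_b1/\delta_{kb}\le0$.*

*If the inequalities are strict, then $K$ is strictly positive definite.*

The proof extends the block-averaging criterion of Roustant et al. (2020) to quantitative variables. The number $1/a_{kbj}$ is the magnitude of the corresponding metric space (Leinster, 2013), and the measure we use on an interval is from Willerton (2014).

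**Remark 1.** Theorem 1 of Zhang et al. (2024) asks that $a_{kbj}\ge\rho_k$ for each $j$ separately. This does not suffice when there are two nested variables. Take two branches, each with two three-level nested variables, and all $\beta=\rho=1/2$. Then every $a_{kbj}=2/3$, but both $\delta_{kb}$ equal $4/9-1/2<0$. A simple condition that does suffice is $\sum_j\phi_{kbj}\le\gamma_k$ for all $k,b$.

### 2.3 Convergence Results

Until Theorem 3, $T$ may be any continuous correlation function on a compact metric space $\mathcal U$. Put

$$p=\frac d{2\nu+d},\qquad \kappa=\frac p{1-p}=\frac d{2\nu}.$$

Write $T_u=T(\cdot,u)$, and similarly $R_w$ and $K_x$. For a probability measure $\pi$ on $\mathcal U$, let $\Sigma_\pi=\int T_u\otimes T_u\,d\pi(u)$, an operator on the RKHS of $T$. Its eigenvalues $\tau_1(\pi)\ge\tau_2(\pi)\ge\cdots$ sum to one. For finite $\mathcal U$, the nonzero ones are those of the matrix $\big(\sqrt{\pi_u\pi_{u'}}\,T(u,u')\big)$.

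**Definition 1.** Let $\lambda_1(\pi)\ge\lambda_2(\pi)\ge\cdots$ list the numbers $i^{-1/p}\tau_l(\pi)$, $i,l\ge1$, and set

$$E_n^2=\sup_\pi\sum_{j>n}\lambda_j(\pi).$$

For finite $\mathcal U$, put $Z(\pi)=\sum_l\tau_l(\pi)^p$ and

$$
L_{\rm eff}=\max_\pi Z(\pi)^{1/(1-p)},\qquad
L(\pi)=\max_u\,\langle T_u,\Sigma_\pi^{\,p-1}T_u\rangle^{1/(1-p)},
$$

with $L(\pi)=\infty$ if $\Sigma_\pi$ is singular. We call $T$ *balanced* if the permutations preserving it act transitively on $\mathcal U$.

**Proposition 1.** *For finite $\mathcal U$,*

$$1\le L_{\rm eff}=\min_\pi L(\pi)\le L(\mathrm{uniform})\le L .$$

*The minimum is attained at every maximizer $\pi^*$ of $Z$, and at the uniform distribution if $T$ is balanced. The equality $L_{\rm eff}=L$ holds only for $T=I$. Finally, $L_{\rm eff}(T\otimes T')=L_{\rm eff}(T)L_{\rm eff}(T')$.*

The quantity $Z^{1/(1-p)}$ is known as the Vendi score of order $p$ (Pasarkar and Dieng, 2024). Proposition 1 is an equivalence theorem of the type of Kiefer (1974). The same kind of optimization occurs for pure-state quantum channels (Burnashev and Holevo, 1998).

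The procedure starts from any $n_0\ge1$ points. At each later step, independently with probability $\epsilon$, it draws a point from $\mu_0\otimes\pi$, where $\mu_0$ is uniform on $\mathcal W$. Otherwise it takes an EI step. B&N uses the uniform $\pi$.

Let $s_t(x)$ be the distance in $\mathcal H$ from $K_x$ to the span of $K_{x_1},\dots,K_{x_t}$. We allow the model to be refitted at every step, subject to one or both of the following conditions. They are to hold with a constant $A$, for all $t$, $x$ and $\|f\|\le S$.

- **(C1)** $|f(x)-\hat f_t(x)|\le AS\,s_t(x)$ and $\hat s_t(x)\le AS\,s_t(x)$.
- **(C2)** $|f(x)-\hat f_t(x)|\le A\,\hat s_t(x)$.

**Theorem 2.** *Let $n\ge2n_0$. There are constants $c,C>0$, depending only on $\mathcal W,\nu,\theta,A$ and $\epsilon$, such that the following hold.*

*(a) If $\mathcal U$ is finite, $0<\epsilon<1$ and (C1) holds, then*

$$\sup_{\|f\|\le S}\mathbb E\,r_n\le CS\,\big(L(\pi)/n\big)^{\nu/d}.$$

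*This is at most $CS(L/n)^{\nu/d}$ for uniform $\pi$, and equals $CS(L_{\rm eff}/n)^{\nu/d}$ for $\pi=\pi^*$.*

*(b) If $\epsilon=0$ and (C1), (C2) hold, then $\sup_{\|f\|\le S}r_n\le CSE_n$.*

*(c) Every deterministic strategy has $\sup_{\|f\|\le S}r_n\ge cSE_n$.*

*(d) If $\mathcal U$ is finite, then*

$$\sqrt\kappa\,\Big(\frac{L_{\rm eff}}{n+L+1}\Big)^{\nu/d}\le E_n\le\sqrt\kappa\,\Big(\frac{L_{\rm eff}}n\Big)^{\nu/d}.$$

**Remark 2.** Both conditions hold with $A=1$ for the zero-mean prior with covariance $S^2K$. They also cover estimated models, as Appendix A.5 verifies. Write $K\preceq K'$ if $K'-K$ is positive semidefinite, and suppose that the fitted correlations satisfy $\Lambda^{-1}K\preceq\hat K_t\preceq\Lambda K$.

- (C1) holds for the unnormalized variance estimate of Bull (2011), which B&N uses.
- If that estimate is truncated from below at $\sigma_0^2>0$, both conditions hold, with $A$ depending on $\Lambda$ and $S/\sigma_0$.
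- If a constant mean is estimated, the upper bounds hold with $(1+T)/2$ in place of $T$. This increases $E_n$ and $L_{\rm eff}$ by at most a constant factor and preserves balance.

The proof of (1) accounts for estimating $\theta$ in a compact box. In that case $\Lambda$ depends only on the box, $\nu$ and $d$. One may also estimate $T$ within a compact set of positive definite matrices, but then $\Lambda$ depends on that set.

We now return to the B&N kernel. When all nested variables are qualitative, put $\beta_{kb}=\prod_j\beta_{kbj}$ and

$$
L_\circ=\prod_{k=1}^q\Big[\rho_k^\kappa+\sum_{b=1}^{l_k}\Big\{(\beta_{kb}-\rho_k)_+^\kappa-\beta_{kb}^\kappa+\prod_j\big(\beta_{kbj}^\kappa+g_{kbj}(1-\beta_{kbj})^\kappa\big)\Big\}\Big].
$$

**Theorem 3.** *Let $K$ be a positive semidefinite B&N kernel.*

*(a) If all nested variables are qualitative, then $L_{\rm eff}\asymp L_\circ$. For $n\ge L$, the minimax expected regret over all randomized strategies is of order $S(L_\circ/n)^{\nu/d}$. The constants depend only on $\mathcal W,\nu,\theta,q$ and $m_1,\dots,m_q$.*

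*(b) Suppose that the largest number of quantitative nested variables active at one point is $m\ge1$. Then, with constants depending on $K$,*

$$
E_n\asymp\begin{cases}
n^{-\nu/d},&\nu<d/2,\\
n^{-1/2}(\log n)^{m},&\nu=d/2,\\
n^{-1/2}(\log n)^{m-1},&\nu>d/2.
\end{cases}
$$

*Every randomized strategy has worst-case expected regret at least $cSn^{-\min(\nu/d,\,1/2)}$.*

The logarithms in (b) are of the kind that arises in uniform recovery under mixed smoothness (Temlyakov, 1993).

## 3 EXAMPLES

**Many branching variables.** Take $q$ binary branching variables, with one binary nested variable in each branch. Let $\beta=0.9$, $\rho=0.8$, $d=5$ and $\nu=5/2$, so that $p=1/2$. Each $T_k$ is balanced, and $T_k/4$ has eigenvalues $0.875$, $0.075$, $0.025$, $0.025$. Hence

$$L=4^q,\qquad L_{\rm eff}=\big(\sqrt{0.875}+\sqrt{0.075}+2\sqrt{0.025}\big)^{2q}\approx2.33^q\approx L^{0.61}.$$

B&N with uniform exploration therefore reaches a given accuracy with $O(L^{0.61})$ evaluations. For large $q$ it does so while leaving almost all combinations untried. The exponent tends to zero as $\beta\ge\rho\to1$.

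**Many levels.** Take one branching variable with $l$ levels, each with one $g$-level nested variable, and $\beta\ge\rho$. Then $L=lg$, whereas

$$L_{\rm eff}\asymp\rho^\kappa+l(\beta-\rho)^\kappa+lg(1-\beta)^\kappa .$$

Each layer of the hierarchy contributes its size times its share of the variance raised to the power $d/(2\nu)$.

**A continuous width multiplier.** Table 1 of Zhang et al. (2024) includes one quantitative nested variable, so $m=1$ and (1) gives no information. The exact rate of EI is $n^{-\nu/d}$, $n^{-1/2}\log n$ or $n^{-1/2}$, according as $\nu$ is below, equal to or above $d/2$. Smoothness beyond $d/2$ in the shared variables does not improve the exponent for any strategy.

## 4 CONCLUSIONS AND OPEN PROBLEMS

The cost of a branching and nested structure is measured by $L_{\rm eff}$, and by $E_n$ for small budgets or quantitative nested variables. EI attains the resulting deterministic minimax rate. The distribution $\pi^*$ gives a rate-optimal allocation of random trials to combinations, which bears on the design question raised by Zhang et al. (2024).

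Our matching lower bound for randomized strategies has a constant that depends on the number of variables. We do not determine whether randomization can improve on $L_{\rm eff}$ as that number grows. Nor do we determine the cost of learning $T$ when the fitted kernels are not uniformly comparable to $K$.

## A PROOFS

We use four standard facts. They rest on the norm equivalence between the RKHS of $R$ and the Sobolev space $H^{\nu+d/2}(\mathcal W)$ (Bull, 2011). Let $\Sigma_R=\int R_w\otimes R_w\,d\mu_0(w)$.

**(F1)** The $i$th eigenvalue of $\Sigma_R$ is of order $i^{-1/p}$. It is the squared $i$th approximation number of the Sobolev embedding into $L_2$ (Edmunds and Triebel, 1996).

**(F2)** $R(w,w')\preceq C\sum_{i\ge1}i^{-1/p}e_i(w)\overline{e_i(w')}$, where $|e_i|\equiv1$. To see this, extend Sobolev functions boundedly to a large torus, list its characters $e_i$ by increasing frequency, and apply the inclusion theorem of Aronszajn (1950).

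**(F3)** $\langle R_w,(\Sigma_R+t)^{-1}R_w\rangle\le Ct^{-p}$ for all $w$ and $t>0$. The left side equals $\sup_g g(w)^2/(\|g\|_{L_2(\mu_0)}^2+t\|g\|_R^2)$, so this follows from the Gagliardo–Nirenberg inequality $\|g\|_\infty\le C\|g\|_{L_2}^{1-p}\|g\|_R^p$.

**(F4)** For each integer $M\ge1$ there are $M^d$ functions on $\mathcal W$ with disjoint supports, maximum $1$ and norm at most $C_1M^\nu$. They are rescaled translates of one smooth bump.

The order $\preceq$ between positive semidefinite kernels is preserved by tensor products.

### A.1 Proof of Theorem 1

By restriction and the Schur product theorem, $K$ is positive semidefinite exactly when every $T_k$ is. Fix $k$ and drop it from the notation. By continuity, $T$ is positive semidefinite exactly when $\iint T\,d\eta\,d\eta\ge0$ for all finite signed measures $\eta$.

Let $\omega_{bj}$ be the uniform distribution for a qualitative variable. For a quantitative variable with parameter $\phi$, let it have mass $1/(2+\phi)$ at each endpoint and density $\phi/(2+\phi)$ on $[0,1]$. Since

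$$e^{-\phi v}+e^{-\phi(1-v)}+\phi\int_0^1e^{-\phi|v-v'|}dv'=2,$$

the probability measure $\omega_b=\bigotimes_j\omega_{bj}$ satisfies

$$\int W_b(v,v')\,d\omega_b(v')=\prod_ja_{bj}\quad\text{for every }v. \tag{2}$$

Write the restriction of $\eta$ to branch $b$ as $c_b\omega_b+\eta_b$, where $\eta_b$ has total mass zero. The cross terms vanish by (2), so

$$
\iint T\,d\eta\,d\eta=c^\top\widetilde Tc+\sum_b\iint W_b\,d\eta_b\,d\eta_b,\qquad \widetilde T=\operatorname{diag}(\delta_b)+\rho\mathbf 1\mathbf 1^\top. \tag{3}
$$

Each $W_b$ is positive definite. Hence $T$ is positive semidefinite exactly when $\widetilde T$ is.

This holds in case (i). Suppose instead that $\delta_1<0$. Testing on differences of coordinate vectors shows that all other $\delta_b$ must be positive. In that case $\widetilde T$ is positive definite on $\{c_1=0\}$, so it has at least $l-1$ positive eigenvalues. It is therefore positive semidefinite exactly when

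$$\det\widetilde T=\Big(\prod_b\delta_b\Big)\Big(1+\rho\sum_b\delta_b^{-1}\Big)\ge0,$$

which is (ii).

Under strict inequalities $\widetilde T$ is positive definite. For a nonzero finitely supported $\eta$, either $c\ne0$, or the $\eta_b$ are finitely supported and not all zero. In both cases (3) is positive. Tensor products preserve strict positive definiteness. ∎

### A.2 Proof of Proposition 1

Since the $\tau_l$ sum to one, $1\le Z(\pi)\le L^{1-p}$. Equality on the right forces all $L$ eigenvalues to be $1/L$, and hence $T=I$.

Let $\Sigma_\pi$ be invertible, with eigenpairs $(\tau_l,v_l)$. For any $\pi'$ put $z_l=\langle v_l,\Sigma_{\pi'}v_l\rangle$. Jensen's and Hölder's inequalities give

$$Z(\pi')\le\sum_lz_l^p\le\Big(\sum_l\tau_l^{p-1}z_l\Big)^p\Big(\sum_l\tau_l^p\Big)^{1-p}.$$

The two sums on the right are the averages of $\langle T_u,\Sigma_\pi^{p-1}T_u\rangle$ under $\pi'$ and under $\pi$. Thus $L_{\rm eff}\le L(\pi)$.

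Let $\pi^*$ maximize $Z$. If $\Sigma_{\pi^*}$ were singular, mixing in the uniform distribution with weight $t$ would give a value at least $(1-t)^pZ(\pi^*)+c't^p$ for some $c'>0$. This exceeds $Z(\pi^*)$ for small $t$, so $\Sigma_{\pi^*}$ is invertible. Differentiating $Z$ towards the point mass at $u$ gives $\langle T_u,\Sigma_{\pi^*}^{p-1}T_u\rangle\le Z(\pi^*)$. Hence $L(\pi^*)=L_{\rm eff}$.

For uniform $\pi$ we have $T_u\otimes T_u\preceq L\Sigma_\pi$. By Jensen's inequality,

$$\langle T_u,\Sigma_\pi^{p-1}T_u\rangle\le\langle T_u,\Sigma_\pi^{-1}T_u\rangle^{1-p}\le L^{1-p}.$$

If $T$ is balanced, the left side does not depend on $u$ and so equals its average $Z(\pi)$. Then $L(\pi)\le L_{\rm eff}$.

Finally, $Z(\cdot)$ and $L(\cdot)$ are both multiplicative on product measures. The maximum and minimum formulas for $L_{\rm eff}$ give the two inequalities in the product rule. ∎

### A.3 Proof of Theorem 2

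**Part (d) and two scaling inequalities.** Fix $\pi$. The number of $\lambda_j$ that are at least $t>0$ is

$$N(t)=\sum_l\big\lfloor(\tau_l/t)^p\big\rfloor. \tag{4}$$

For finite $\mathcal U$ we have $Zt^{-p}-L\le N(t)\le Zt^{-p}$, and so

$$\big(Z/(j+L)\big)^{1/p}\le\lambda_j\le(Z/j)^{1/p}.$$

Sum over $j>n$, compare with integrals, and use $1/p-1=2\nu/d$. Maximizing over $\pi$ proves (d).

For any $\mathcal U$ and any integer $M\ge1$, the inequality $\lfloor Mx\rfloor\ge M\lfloor x\rfloor$ gives $N(M^{-1/p}t)\ge MN(t)$. Hence

$$\lambda_{Mj}\ge M^{-1/p}\lambda_j. \tag{5}$$

Since $\sum_{j>Mn}\lambda_j\ge M\sum_{j>n}\lambda_{Mj}$, we obtain the first inequality below. The second follows by taking $\pi$ to be a point mass.

$$E_{Mn}\ge M^{-\nu/d}E_n,\qquad E_n\ge\sqrt\kappa\,(n+1)^{-\nu/d}. \tag{6}$$

**Lemma 1.** *There is $C_0=C_0(\mathcal W,\nu,\theta)$ such that, for any sequence of points, any set of $n$ indices contains an index $t$ with $s_t(x_{t+1})\le C_0E_n$.*

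*Proof.* Let $(w_i,u_i)$, $i\le n$, be the corresponding points $x_{t+1}$, and let $\mathbf K$ be their Gram matrix. By Gram–Schmidt, and because further points can only decrease $s_t$, the product of the $n$ values $s_t(x_{t+1})^2$ is at most $\det\mathbf K$. We bound the determinant through an artificial noise level, as in Iwazaki (2025).

Let $\pi$ be the empirical distribution of the $u_i$ and let $\mathbf T=(T(u_i,u_j))$. Its nonzero eigenvalues are the nonzero $n\tau_l(\pi)$. By (F2),

$$\mathbf K\preceq C\sum_{i\ge1}i^{-1/p}\,U_i\mathbf TU_i^*$$

with diagonal unitary matrices $U_i$. The map $X\mapsto\log\det(I+X)$ is increasing and subadditive on positive semidefinite matrices (compare Krause and Ong, 2011). Also $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$. Therefore

$$\log\det\big(I+\mathbf K/E_n^2\big)\le C\sum_{j\ge1}\log\big(1+n\lambda_j(\pi)/E_n^2\big).$$

The terms with $j>n$ sum to at most $n$, by the definition of $E_n$. For $j\le n$, use $E_n^2\ge n\lambda_{2n}$ and (5) with $M=\lceil2n/j\rceil\le3n/j$. This gives $n\lambda_j/E_n^2\le(3n/j)^{1/p}$. Since $n!\ge(n/e)^n$, these terms sum to at most $n\log2+(n/p)\log(3e)$. Thus $\det\mathbf K\le(C_0E_n)^{2n}$. ∎

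**Lemma 2.** *Let $\mathcal U$ be finite and let $x_1,x_2,\dots$ be independent draws from $\mu=\mu_0\otimes\pi$. Then*

$$V_n:=\sup_x\mathbb E\,s_n(x)^2\le C\big(L(\pi)/n\big)^{2\nu/d}.$$

The proof combines ridge leverage scores (Bach, 2017) with repeated variance reduction, in the spirit of Krieg (2019).

*Proof.* Assume $L(\pi)<\infty$. Let $\Sigma=\int K_x\otimes K_x\,d\mu=\Sigma_R\otimes\Sigma_\pi$, and let $(\tau_l,v_l)$ be the eigenpairs of $\Sigma_\pi$. For $x=(w,u)$ and $t>0$, (F3) gives

$$
\langle K_x,(\Sigma+t)^{-1}K_x\rangle=\sum_l\frac{\langle T_u,v_l\rangle^2}{\tau_l}\big\langle R_w,(\Sigma_R+t/\tau_l)^{-1}R_w\big\rangle\le Ct^{-p}L(\pi)^{1-p}. \tag{7}
$$

Put $h=(\Sigma+t)^{-1}K_x$, so that $K_x=th+\int h(x')K_{x'}\,d\mu(x')$. Let $Q$ project onto the orthogonal complement of $K_{x_1},\dots,K_{x_n}$. Then

$$s_{2n}(x)\le\Big\|QK_x-\frac1n\sum_{i=n+1}^{2n}h(x_i)\,QK_{x_i}\Big\|.$$

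Given the first $n$ points, the vector inside the norm has mean $tQh$ and variance at most $n^{-1}\int h^2s_n^2\,d\mu$. The function $h$ is not random. So, for every $t>V_n/n$,

$$
\mathbb E\,s_{2n}(x)^2\le t^2\|h\|^2+\frac{V_n}n\langle h,\Sigma h\rangle\le t\,\langle K_x,(\Sigma+t)^{-1}K_x\rangle .
$$

By (7), $V_{2n}\le C\,(L(\pi)V_n/n)^{1-p}$. In terms of $Y_n=V_n\,(n/L(\pi))^{2\nu/d}$, this reads

$$Y_{2n}\le C\,4^{\nu/d}\,Y_n^{1-p}.$$

We have $Y_1\le1$ and may take $C\ge1$. By induction, $Y_n\le(C4^{\nu/d})^{1/p}$ when $n$ is a power of two. Monotonicity of $V_n$ gives the bound for all $n$. ∎

**One EI step.** Let $x^*$ maximize $f$, and note that $r_t\le2S$. Under (C1),

$$\mathrm{EI}_t(x)\le(f(x)-y_t^*)_++2AS\,s_t(x).$$

At $x=x_{t+1}$ the first term is $r_t-r_{t+1}$. So every EI step satisfies

$$\mathrm{EI}_t(x^*)\le r_t-r_{t+1}+2AS\,s_t(x_{t+1}). \tag{8}$$

**Part (a).** By Jensen's inequality and (C1), $\mathrm{EI}_t(x^*)\ge r_t-AS\,s_t(x^*)$. With (8), every EI step satisfies

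$$r_{t+1}\le AS\big(s_t(x^*)+2s_t(x_{t+1})\big). \tag{9}$$

The claim is trivial for $n<4$. Otherwise put $\ell=\lfloor(n-n_0)/2\rfloor\ge n/6$, and consider the first two blocks of $\ell$ steps after the initial design. By Chernoff's inequality, outside an event of probability at most $e^{-\epsilon\ell/8}+e^{-(1-\epsilon)\ell/8}$, the first block has at least $\epsilon\ell/2$ random steps and the second has at least $(1-\epsilon)\ell/2$ EI steps. The exceptional event contributes at most $CSn^{-\nu/d}$ to $\mathbb E\,r_n$.

Condition on a sequence of step types outside this event. By Lemma 1, part (d) and Proposition 1, some EI step $t$ in the second block has

$$s_t(x_{t+1})\le C(L_{\rm eff}/n)^{\nu/d}\le C(L(\pi)/n)^{\nu/d}.$$

For every $t$ in that block, $s_t(x^*)$ is at most the corresponding distance computed from the random points of the first block alone. Those points are independent draws from $\mu$, and $x^*$ is fixed. By Lemma 2, this distance has expectation at most $C(L(\pi)/n)^{\nu/d}$. Now (9) and $r_n\le r_{t+1}$ prove (a).

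**Part (b).** Put $p_A=\mathbb P(G\ge A)>0$. By (C2), $\hat f_t(x^*)+\hat s_t(x^*)G\ge f(x^*)$ whenever $G\ge A$. Hence $\mathrm{EI}_t(x^*)\ge p_Ar_t$, and (8) gives

$$r_{t+1}\le(1-p_A)r_t+2AS\,s_t(x_{t+1}). \tag{10}$$

Let $\ell=\lceil n/4\rceil$. There are at least $n/2$ EI steps. By Lemma 1, at most $\ell-1$ of them have $s_t(x_{t+1})>C_0E_\ell$, so at least $n/4$ do not. Apply (10) at the latter steps, and $r_{t+1}\le r_t$ at the others. This gives

$$r_n\le2S(1-p_A)^{n/4}+2ASC_0E_\ell/p_A .$$

By (6), $E_\ell\le4^{\nu/d}E_n$, and the first term is at most $CSE_n$.

**Part (c).** We use the trace bound of Ismagilov (1968). Run the strategy on the zero function, and let $Q$ project onto the orthogonal complement of $K_{x_1},\dots,K_{x_n}$. The operator $I-Q$ has rank at most $n$. So, for every $\pi$, (F1) gives

$$\max_xs_n(x)^2\ge\int s_n^2\,d(\mu_0\otimes\pi)=\operatorname{tr}\big(Q(\Sigma_R\otimes\Sigma_\pi)\big)\ge c\sum_{j>n}\lambda_j(\pi).$$

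Take $x$ attaining the maximum and put $f=S\,QK_x/s_n(x)$. This function has norm $S$ and vanishes at $x_1,\dots,x_n$, so the strategy makes the same queries on $f$. Its regret is at least $f(x)=Ss_n(x)\ge cSE_n$. ∎

### A.4 Proof of Theorem 3

We use the standard argument for randomized lower bounds.

**(H)** *Suppose that the ball contains a family of at least $2Dn$ functions, each with maximum at least $H$, and that at most $D$ of them are nonzero at any point. Then every randomized strategy has worst-case expected regret at least $H/2$.*

Indeed, fix the random seed and run the strategy on the zero function. At least half of the family vanishes at all $n$ queries, and each such function produces the same run and regret at least $H$. Now average over the family and the seed.

**Part (a), upper bound on $L_{\rm eff}$.** Fix $k$ and drop it from the parameters. Define subsets $B\subset\mathcal U_k$, called blocks, with weights $c_B\in[0,1]$:

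- the whole of $\mathcal U_k$, with weight $\rho$;
- each branch $b$, with weight $(\beta_b-\rho)_+$;
- each subset of a branch $b$ obtained by fixing the levels of a nonempty set $J$ of its nested variables, with weight $\prod_{j\in J}(1-\beta_{bj})\prod_{j\notin J}\beta_{bj}$.

Expanding $W_b=\prod_j\big(\beta_{bj}+(1-\beta_{bj})\mathbf 1\{v_j=v_j'\}\big)$ shows that $T_k\preceq\sum_Bc_B\mathbf 1_B\mathbf 1_B^\top$.

Take products of blocks and of weights over $k$. The same inequality then holds for $T$, and $\sum_Bc_B^\kappa=L_\circ$. Each point lies in at most $\Delta=\prod_k(1+2^{m_k})$ blocks, so there are at most $\Delta L$ blocks.

The $\tau_l(\pi)$ are therefore bounded by the eigenvalues of the Gram matrix of the functions $\sqrt{c_B}\,\mathbf 1_B$ in $L_2(\pi)$. This matrix has diagonal entries $c_B\pi(B)$. By Jensen's and Hölder's inequalities,

$$Z(\pi)\le\sum_B\big(c_B\pi(B)\big)^p\le L_\circ^{1-p}\Delta^p .$$

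Hence $L_{\rm eff}\le\Delta^\kappa L_\circ$.

**Part (a), lower bound.** For each block $B\subset\mathcal U_k$ with $c_B>0$ we construct a function $h_B$ that takes the value $1$ and has $\|h_B\|_{T_k}^2\le4/c_B$.

*The whole space.* Use any kernel section $T_k(\cdot,u)$, which has norm $1$.

*Branches.* A branch of positive weight has $\delta_b\ge c_B>0$. Order these branches by decreasing $\delta_b$, and use a kernel section for the last one. If $b$ has successor $b'$, put

$$h_B=\delta_b^{-1}\int T_k(\cdot,u)\,d(\omega_b-\omega_{b'})(u).$$

By (2), this equals $1$ on $b$ and vanishes outside $b$ and $b'$. By (3), its squared norm is $(\delta_b+\delta_{b'})/\delta_b^2\le2/c_B$.

*Blocks within a branch.* Let $B'$ be obtained from $B$ by cyclically shifting the level of the first variable in $J$, and put $h_B=\mathbf 1_B-\mathbf 1_{B'}$. This vector sums to zero. So does $W_b^{-1}h_B$, because $\mathbf 1$ is an eigenvector of $W_b$. Extending $W_b^{-1}h_B$ by zero gives $T_kW_b^{-1}h_B=h_B$, and hence $\|h_B\|_{T_k}=\|h_B\|_{W_b}$. Since $W_b\succeq c_B\mathbf 1_B\mathbf 1_B^\top$, and likewise for $B'$, this norm is at most $2c_B^{-1/2}$.

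At any point of $\mathcal U_k$, at most $1+3+2(2^{m_k}-1)=2(1+2^{m_k})$ of these functions are nonzero. Their tensor products have squared norm at most $4^q/c_B$, and at most $D=2^q\Delta$ of them are nonzero at any point.

For $H>0$ and each product block of positive weight, put

$$M_B=\Big\lfloor\Big(\frac{S\sqrt{c_B}}{2^qC_1H}\Big)^{1/\nu}\Big\rfloor .$$

Multiply $Hh_B$ by each of the $M_B^d$ bumps in (F4). The resulting functions have norm at most $S$ and maximum at least $H$, and at most $D$ are nonzero at any point. Since $\lfloor x\rfloor^d\ge2^{-d}x^d-1$, their number is at least

$$2^{-d}\Big(\frac S{2^qC_1H}\Big)^{d/\nu}L_\circ-\Delta L .$$

Choose $H$ so that the first term equals $3Dn$. Then $H=cS(L_\circ/n)^{\nu/d}$, and for $n\ge L$ there are at least $2Dn$ functions. So (H) gives the lower bound.

Theorem 2(b),(d), applied with the fixed prior $S^2K$ and $n_0=1$, gives the upper bound $CS(L_{\rm eff}/n)^{\nu/d}$. Comparing the two bounds yields $L_\circ\le CL_{\rm eff}$, which completes (a).

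**Part (b), the order of $E_n$.** Put $\bar\tau_l=l^{-2}\log^{2m-2}(l+1)$. The number of $j\in\mathbb N^m$ with $j_1\cdots j_m\le X$ is of order $X\log^{m-1}X$ for large $X$. So the decreasing rearrangement of $(j_1\cdots j_m)^{-2}$ is of order $\bar\tau_l$.

The space $\mathcal U$ is a disjoint union of finitely many cubes, say $P$, of dimension at most $m$. On each cube $T$ is a product of exponential kernels, to which (F1) and (F2) apply with $d=1$ and $\nu=1/2$. For $\pi$ uniform on an $m$-dimensional cube, (F1) gives $\tau_l(\pi)\ge c\bar\tau_l$.

For the reverse bound, Cauchy–Schwarz shows that $T$ is dominated by $P$ times the direct sum of its restrictions to the cubes. By (F2),

$$T(u,u')\preceq C\sum_l\bar\tau_l\,e_l(u)\overline{e_l(u')}\quad\text{for some functions with }|e_l|\le1 .$$

On any $L_2(\pi)$, the first $l$ terms have rank at most $l$, and the rest have trace at most $C\sum_{i>l}\bar\tau_i\le Cl\bar\tau_l$. Hence $l\,\tau_{2l}(\pi)\le Cl\bar\tau_l$, and so $\tau_l(\pi)\le C\bar\tau_l$ uniformly in $\pi$.

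Thus $E_n^2$ has the order of the tail sum of the array $i^{-1/p}\bar\tau_l$. By (4), the counting function of this array satisfies, as $t\to0$,

$$
N(t)\asymp t^{-p}\sum_{l:\,\bar\tau_l\ge t}\bar\tau_l^{\,p}\asymp
\begin{cases}
t^{-p},&p>1/2,\\
t^{-1/2}\log^m(1/t),&p=1/2,\\
t^{-1/2}\log^{m-1}(1/t),&p<1/2.
\end{cases}
$$

Its $j$th largest entry therefore has order $j^{-1/p}$, $j^{-2}\log^{2m}j$ or $j^{-2}\log^{2m-2}j$, respectively. Summing over $j>n$ gives the three rates, since $p>1/2$ is equivalent to $\nu<d/2$.

**Part (b), randomized strategies.** The bumps in (F4), multiplied by a kernel section of $T$, give the bound $cSn^{-\nu/d}$ through (H).

For the bound $cSn^{-1/2}$, let $v_1$ be a quantitative variable with parameter $\phi$ in branch $b$ of variable $k$. Let $g$ be smooth and compactly supported in $(0,1)$, with $\int g=0$. The signed measure

$$\eta=\frac{\phi^2g-g''}{2\phi}\,dv_1\otimes\bigotimes_{j\ne1}\frac{\omega_{bj}}{a_{bj}}$$

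on branch $b$ has total mass zero. The function $e^{-\phi|v|}/(2\phi)$ is the Green function of $\phi^2-\partial^2$. Hence $\int T_k(\cdot,u)\,d\eta(u)$ equals $g(v_1)$ on branch $b$ and zero elsewhere, and its squared norm is a fixed multiple of $\int(\phi^2g^2+g'^2)$.

Rescale one such $g$, with maximum $1$, to $2n$ disjoint intervals of length $1/(2n)$. This gives $2n$ functions with disjoint supports and norm at most $C\sqrt n$. Multiply them by kernel sections in the other variables and by $S/(C\sqrt n)$, and apply (H). ∎

### A.5 Verification of Remark 2

Let $\tilde s_t$ be the analogue of $s_t$ for $\hat K_t$, so that $\hat s_t=\hat\sigma_t\tilde s_t$. Comparability of the kernels gives $\|f\|_{\hat K_t}\le\sqrt\Lambda S$ and $\tilde s_t\le\sqrt\Lambda s_t$. By Cauchy–Schwarz,

$$|f-\hat f_t|\le\sqrt\Lambda\,S\,\tilde s_t. \tag{11}$$

Bull's estimate $\hat\sigma_t^2$ is the squared norm of the minimum-norm interpolant, so it is at most $\Lambda S^2$. This proves (C1) with $A=\Lambda$. After truncation at $\sigma_0^2$, both conditions hold with

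$$A=\max\{\Lambda,\ \sqrt\Lambda\,\sigma_0/S,\ \sqrt\Lambda\,S/\sigma_0\}.$$

Matérn spectral densities with length scales in a compact box have uniformly bounded ratios, which gives the claim about $\Lambda$.

With an estimated constant mean, the kriging weights $c_i$ are constrained to sum to one, and $\tilde s_t$ is the constrained distance. Inequality (11) and the bound on $\hat\sigma_t$ are unchanged. Adding $1-\sum_ic_i$ to the first of any unconstrained weights shows that $\tilde s_t$ is at most $\sqrt{2\Lambda}$ times the unconstrained distance for the kernel $K+1$.

Constants belong to the RKHS of $R$, so $K+1\preceq C\,R\otimes T^+$, where $T^+=(1+T)/2$. The conditions therefore hold with $s_t$ computed from $R\otimes T^+$. Beyond these conditions, the proofs of Theorem 2(a),(b) use only that $f$ attains its maximum and $|f|\le S$.

Finally, $T^+$ is a rank-one perturbation of $T/2$, so $\tau_1^+\le1$ and $\tau_{l+1}^+\le\tau_l$. Hence $Z^+\le2Z$ and $(E_{2n}^+)^2\le2E_n^2$. By (6), $E_n^+\le CE_n$. ∎
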